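# A Short Proof of the NP-Hardness of Optimal Distinct (l, α)-Diversity over a Binary Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distinct (l, α)-diversity asks that each QI-group of a published table contain at least l different sensitive values and have total sensitive weight at least α. Sun, Li and Wang proved that meeting this requirement with the fewest suppressed entries is NP-hard over a binary alphabet. Their proof takes (l, α) = (2, 6) and starts from edge partition into 4-cliques. In this paper, we give a simpler proof that starts from 3-dimensional matching and works for l = 2 and every fixed α > 2. The table is an incidence matrix with all-ones records appended, and the analysis is a single set inclusion. For the same parameters, the same table proves the hardness of the entropy variant, and of the recursive variant with c > 1. A separate short argument extends the hardness of the distinct variant to all fixed l ∈ {1, 2} and α with l = 2 or α > 0. Over a binary alphabet, the other cases are trivial.

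## 1 Introduction

A table of personal records is not made safe by deleting names, because the remaining quasi-identifier (QI) attributes can be linked to outside sources. The k-anonymity model [10] therefore hides each record among others with the same QI values. The l-diversity model [7] also asks for variety among the sensitive values of such a group. Sun, Li and Wang [9] observed that different values may be equally damaging. They assigned weights to the sensitive values and required each group to have weight at least α.

The main theorem of [9] says that the optimal version of their model is NP-hard even when every entry of the table is 0 or 1. We give a simpler proof of this theorem.

### 1.1 Motivation

Two kinds of reduction lie closest to ours, and each has a drawback.

**Reductions from edge partition:** In [9], records are edges and attributes are vertices, so the table is binary. The source problem is edge partition into 4-cliques, whose hardness is a separate theorem of Holyer [4]. The analysis needs an extremal fact about graphs: six edges touch at least four vertices, and touch exactly four only if they form a clique. It also determines the exact size and composition of every group. The value α = 6 is the number of edges of that clique.

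**Reductions from matching:** In Meyerson and Williams [8] and in Xiao, Yi and Tao [12], records are elements and attributes are sets. The intended argument is direct: a group can keep an attribute only if its elements form the corresponding set. However, records that all lie *outside* a set must be prevented from agreeing on its attribute. Both papers prevent this by writing non-membership with several symbols, so their tables are not binary.

We remove the drawback of the second approach with one observation. *If every record with sensitive value 0 has 1 in all its QI attributes, then 2-diversity puts such a record in every group, and no group can agree on a 0.* The plain 0/1 incidence matrix then suffices. No graph is involved, there is no case analysis, and all α > 2 are handled at once. The incidence table and the count of surviving entries come from [8, 12]. What we add is the use of all-ones records.

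Section 3 contains the whole proof. Section 4 treats further parameter values and is not needed for the theorem of [9].

## 2 Preliminaries

A table $T$ consists of records over some QI attributes and one sensitive attribute $S$. Different records may have equal values. A *release* $T'$ is obtained by replacing some QI entries of $T$ with $*$, and its *cost* is the number of $*$'s. A *QI-group* is a maximal set of records that are identical on the QI attributes of $T'$. Thus a QI-group either suppresses a given attribute in all of its records, or *keeps* it in all of them. It can keep the attribute only if its records agree on it in $T$.

In [9], the sensitive values are divided into ordered categories. The most sensitive category has weight 0 and the least sensitive has weight 1. Over the alphabet $\{0,1\}$ we take the categories $\{0\}$ and $\{1\}$, with weights 0 and 1, as in the hardness proof of [9]. The weight of a QI-group is then the number of its records with $S=1$.

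**Definition 1 (distinct (l, α)-diversity [9])** *A release is distinct $(l,\alpha)$-diverse if each of its QI-groups contains at least $l$ different sensitive values and has weight at least $\alpha$.*

**Definition 2 (entropy and recursive variants [9])** *A distinct $(l,\alpha)$-diverse release is entropy $(l,\alpha)$-diverse if the distribution of categories in each QI-group has entropy at least $\log l$. It is recursive $(c,l,\alpha)$-diverse if the category counts $f_1\ge f_2\ge\cdots$ of each QI-group satisfy $f_1<c(f_l+f_{l+1}+\cdots)$.*

For each model, the *optimal* problem asks for a release of least cost that satisfies it. We prove hardness of deciding whether a given cost can be achieved.

The only outside result we use is Karp's theorem [5] that 3-dimensional matching is NP-complete. Here we are given disjoint sets $X,Y,Z$ of equal size and a nonempty family of triples, each with one element from each set. The question is whether some of the triples partition $X\cup Y\cup Z$. This is a special case, with $k=3$, of the following problem.

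**Exact Cover by k-Sets:** Given a finite set $U$ and a nonempty family $\mathcal F$ of distinct $k$-element subsets of $U$, can $U$ be partitioned into members of $\mathcal F$?

The problem is NP-hard for every fixed $k\ge3$. Indeed, replace each $z\in Z$ by $k-2$ copies, both in the ground set and in every triple containing $z$. This does not change which subfamilies are partitions.

## 3 The hardness of (l, α)-diversity

The case $\alpha=6$ of the following theorem is the one established in [9, Theorem 1].

**Theorem 1:** *For every fixed $\alpha>2$, optimal distinct $(2,\alpha)$-diversity is NP-hard on tables over $\{0,1\}$.*

**Proof:** Let $k=\lceil\alpha\rceil$, and let $(U,\mathcal F)$ be an instance of Exact Cover by $k$-Sets, with $|U|=n$ and $|\mathcal F|=m$. The table $T$ has one QI attribute $A_F$ for each $F\in\mathcal F$, and two records for each $u\in U$:

- $r_u$ has $S=1$, and has $A_F=1$ if $u\in F$ and $A_F=0$ otherwise;
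- $\bar r_u$ has $S=0$, and has 1 in every QI attribute.

The table is built in polynomial time; Figure 1 shows an example. We claim that $T$ has a distinct $(2,\alpha)$-diverse release of cost at most $2n(m-1)$ if and only if an exact cover exists.

"⇐" For each set $F$ in the cover, take the records $r_u,\bar r_u$ with $u\in F$, and suppress all their QI attributes except $A_F$. They form a QI-group with both sensitive values and weight $k\ge\alpha$. Each of the $2n$ records has $m-1$ stars.

"⇒" For a QI-group $G$, put $U_G=\{u: r_u\in G\}$. The weight condition gives $|U_G|\ge k$, and 2-diversity puts an all-ones record in $G$. If $G$ keeps $A_F$, the kept value must therefore be 1. Hence

$$U_G\subseteq F,\qquad\text{and so } U_G=F \text{ because } |F|=k.$$

In particular, each group keeps at most one attribute. The cost bound then forces each group to keep exactly one. So every $U_G$ belongs to $\mathcal F$, and these sets partition $U$. ■

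| Records | (a) $A_{123}\;A_{345}\;A_{456}$ | (b) $A_{123}\;A_{345}\;A_{456}$ | $S$ |
|---|:---:|:---:|:---:|
| $r_1,r_2$ | 1  0  0 | 1  ∗  ∗ | 1 |
| $r_3$ | 1  1  0 | 1  ∗  ∗ | 1 |
| $\bar r_1,\bar r_2,\bar r_3$ | 1  1  1 | 1  ∗  ∗ | 0 |
| $r_4,r_5$ | 0  1  1 | ∗  ∗  1 | 1 |
| $r_6$ | 0  0  1 | ∗  ∗  1 | 1 |
| $\bar r_4,\bar r_5,\bar r_6$ | 1  1  1 | ∗  ∗  1 | 0 |

Figure 1: (a) the table for $\mathcal F=\{123,345,456\}$; (b) the distinct (2,3)-diverse release of cost 24 given by the cover $\{123,456\}$

The same table proves Corollary 1 of [9].

**Corollary 1:** *For fixed $\alpha>2$ and $c>1$, optimal entropy $(2,\alpha)$-diversity and optimal recursive $(c,2,\alpha)$-diversity are NP-hard on tables over $\{0,1\}$.*

**Proof:** Both models imply distinct $(2,\alpha)$-diversity, so "⇒" still applies. Each group built in "⇐" has $k$ records in each of the two categories. Its entropy is $\log2$, and $f_1=k<ck=cf_2$. ■

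The condition $c>1$ is necessary, since with two categories no group satisfies $f_1<cf_2$ when $c\le1$.

If only the QI attributes must be binary, Theorem 1 extends to every fixed $l\ge3$, again with $\alpha>2$. Replace $\bar r_u$ by $l-1$ all-ones records that carry the $l-1$ different values of a category of weight 0, and use the bound $ln(m-1)$. Every group still contains an all-ones record, and the rest of the proof is unchanged.

## 4 The remaining parameters

Over a binary alphabet, no release is feasible if $l\ge3$, and no suppression is needed if $l=1$ and $\alpha\le0$. In this section, we show that every other choice is hard. The weight condition may now be too weak to give $|U_G|\ge3$, so we enforce this through the cost.

**Theorem 2:** *Fix $l\in\{1,2\}$ and a real number $\alpha$, with $l=2$ or $\alpha>0$. Then optimal distinct $(l,\alpha)$-diversity is NP-hard on tables over $\{0,1\}$.*

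**Proof:** Let $(U,\mathcal F)$ be an instance of Exact Cover by 3-Sets, with $|U|=3q$ and $|\mathcal F|=m$. Put

$$a=\max(1,\lceil\alpha\rceil),\qquad N=(3+a)q,\qquad M=Nm.$$

The table has $N$ records. For each $u\in U$ there is a record $r_u$, this time with $S=0$. The other $aq$ records have $S=1$ and have 1 in every QI attribute. The attributes $A_F$ are defined on the records $r_u$ as before. In addition, each $u\in U$ has $M$ *private* QI attributes, on which $r_u$ is 0 and all other records are 1. The table has polynomial size. We claim that cost at most

$$K=3NM+N(m-1)$$

is achievable if and only if an exact cover exists.

"⇐" For each $F$ in the cover, group the three records $r_u$, $u\in F$, with $a$ of the all-ones records. Suppress the $3M$ private attributes of the elements of $F$, and every $A_{F'}$ with $F'\ne F$. Each group has both sensitive values and weight $a\ge\alpha$, and the cost is $K$.

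"⇒" Every QI-group contains at least $a$ all-ones records. This follows from the weight condition if $\alpha>0$, and from $l=2$ otherwise. Hence there are at most $q$ groups. Let $s_1,\dots,s_q$ be their numbers of records $r_u$, padding the list with zeros if necessary, so that $\sum_i s_i=3q$.

The $i$-th group has at least $s_i+a$ records and must suppress $s_iM$ private attributes. The private attributes therefore contain at least

$$M\sum_{i=1}^q s_i(s_i+a)=M\Big(3N+\sum_{i=1}^q(s_i-3)^2\Big)$$

stars. Since $K<M(3N+1)$, every $s_i$ equals 3. Also, at most $N(m-1)$ stars remain for the attributes $A_F$.

Now each group $G$ contains an all-ones record and has $|U_G|=3$. As in Theorem 1, it can keep $A_F$ only if $U_G=F$, so it keeps at most one of these attributes. The bound $N(m-1)$ forces it to keep exactly one. The sets $U_G$ thus form an exact cover. ■

Taking $l=2$ and $\alpha=0$ shows that distinct 2-diversity without weights is already NP-hard with binary QI attributes and a single binary sensitive attribute.

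## 5 Related Work

The first line of work concerns k-anonymity. Meyerson and Williams [8] proved it NP-hard for $k\ge3$ by a reduction from hypergraph perfect matching, with an alphabet that grows with the table. Aggarwal et al. [1] reached a ternary alphabet using edge partition into triangles. Bonizzoni, Della Vedova and Dondi [3] proved binary 3-anonymity APX-hard, and Blocki and Williams [2] gave another proof of its NP-hardness. Setting $S=1$ in every record turns 3-anonymity into distinct (1,3)-diversity, so that case of Theorem 2 already follows from [2, 3]. Both of those proofs rest on substantial gadget constructions, and we use neither.

The second line concerns models with a sensitive attribute. Wong et al. [11] proved the hardness of (α, k)-anonymity using 4-cliques and pairs of records with opposite sensitive values, and the proof in [9] has the same design. Our pairs $r_u,\bar r_u$ follow that practice, except that the second record is all ones rather than a copy of the first. Blocki and Williams [2] proved hardness, with binary QI attributes, for 2-diversity with three sensitive attributes and for 3-diversity with one ternary sensitive attribute.

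The argument closest to ours is that of Xiao, Yi and Tao [12]. They study the version of l-diversity in which no sensitive value fills more than a $1/l$ fraction of a group, and reduce from 3-dimensional matching when $l=3$. They write non-membership in each record with that record's sensitive value, so that diversity prevents agreement on non-membership. This use of diversity is their idea, and their construction needs at least four symbols. Our all-ones records achieve the same effect with two. Their version of 2-diversity is solvable in polynomial time [6, 12], in contrast to the distinct version in Theorem 2.

## 6 Conclusion and future work

The NP-hardness of optimal distinct (l, α)-diversity over a binary alphabet follows from the incidence matrix of an exact cover instance, once all-ones records are appended. For $l=2$ and $\alpha>2$, one table handles the distinct variant, the entropy variant and the recursive variant with $c>1$. With private attributes added, the idea covers every nontrivial fixed pair $(l,\alpha)$ for the distinct variant.

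Our reductions use an unbounded number of QI attributes, and they do not give a constant-factor approximation gap for the number of suppressed entries. It would be interesting to obtain such a gap by an equally short argument. We have also not classified the entropy and recursive variants for $\alpha\le2$.
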